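# The Worst Catastrophe Law for Optimal Dividends and Reinsurance: Sharp Bounds on Value and Capital at Moderate Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** An insurance company maximizes its expected dividends, discounted at rate $c$, with or without cheap proportional reinsurance. Its cash flow is a Lévy process with mean $\mu>0$ and variance at most $v$, and may jump in both directions. For $cv/\mu^2\le 0.438\ldots$ and initial capital above an explicit level $\Lambda$, we find the exact range of the optimal return over all such processes. The minimizer is unique: it is a compound Poisson model with truncated exponential claims. Under the same condition, $\Lambda$ is the supremum of the optimal dividend levels. The constant $0.438\ldots$ is exact, since beyond it the truncated exponential law is no longer a minimizer. Under an explicit smallness condition, the sharp bounds extend to pure jump processes with a bounded $p$-th moment, $1<p<2$.

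**MSC (2020):** Primary 91G05, 93E20; Secondary 60G51, 60E15.

## 1. Introduction

We study a property insurance company that is exposed to catastrophes. The management chooses the dividends and the retained proportion of the risk, and the company is valued by its expected discounted dividends up to bankruptcy. Catastrophes are rare, so their law is the least reliable part of such a model. We ask how much the value of the company, and the capital it should hold, can depend on that law once the mean and a bound on the variance are given.

The dividend problem is due to de Finetti [7]. Højgaard and Taksar [10] solved it with proportional reinsurance for a Brownian cash flow. With jumps, the optimal strategy may have several bands; see Azcue and Muler [2]. Without reinsurance, barrier strategies are optimal for downward jumps under conditions on the Lévy measure; see Avram, Palmowski and Pistorius [1], Loeffen [14], and Loeffen and Renaud [15]. Liang, He and Wu [13] added catastrophe jumps to the model of [10] and asked how the Lévy measure affects the return and the dividend level. Along one family of measures they found numerically that the return hardly changes. Their question is our starting point. We do not use their closed form, whose derivation omits the jump term from the first order condition.

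The closest work on moment information gives approximations rather than sharp bounds. Gerber, Shiu and Smith [8] estimate the optimal barrier from a few moments, and Cohen and Young [6] bound the error of the diffusion approximation. Chakraborty, Cohen and Young [5] treat uncertainty about the drift. For the ruin probability, the search for the worst claim law with given mean, variance and range is Schmitter's problem [4]. Kaas [12] disproved the conjecture that this law always has two atoms; see Hürlimann [11] for actuarial moment problems in general. For optimal dividends the problem has a further layer, because the company adapts its strategy to each law. We know of no earlier exact solution.

We give one when the risk is moderate. Define $\theta>0$, $K$ and $\Lambda$ by
$$\frac{cv}{\mu^2}=\frac{2(e^\theta-1-\theta-\theta^2/2)}{(1+\theta)^2},\qquad K=\frac{\mu}{c(1+\theta)},\qquad \Lambda=\theta K. \tag{1.1}$$
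Suppose that $\theta+e^{-\theta}\le2$, that is, $cv/\mu^2\le0.438\ldots$. Then every Lévy process with mean $\mu$ and variance at most $v$ has an optimal return $V$ with
$$x+K\le V(x)\le x+\frac{\mu+\sqrt{\mu^2+cv}}{2c},\qquad x>\Lambda,$$
and its optimal dividend level is at most $\Lambda$. All three bounds are sharp. The lower bound is attained only by the compound Poisson model with Lévy density $(c/K)e^{(\Lambda-z)/K}$ on $(0,\Lambda)$, so the worst law has no atoms. If $\theta+e^{-\theta}>2$, the lower bound fails.

The proof integrates the Hamilton–Jacobi–Bellman (HJB) inequality against a weight that plays the role of an occupation density. This duality is familiar from the linear programming approach to singular control; see Taksar [16] and Goreac, Li and Xu [9]. The new point is a choice of weight for which the resulting bound depends on the Lévy measure only through the given moment. The upper bound is elementary and is in the spirit of Bowers' inequality [3].

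Section 2 sets up the model, including heavy tails. Section 3 studies solutions and supersolutions of the HJB equation. Section 4 contains the verification theorem and the main results. Section 5 gives numerical examples, and Section 6 concludes.

## 2. Mathematical model with a moment bound on the catastrophe risk

Fix $\mu,c>0$. The cash flow is a Lévy process
$$X_t=\mu t+\sigma W_t-\int_0^t\!\!\int_{\mathbb R}z\,\widetilde N(ds,dz).$$
Here $W$ is a Brownian motion and $\widetilde N$ is a fully compensated Poisson random measure with Lévy measure $\nu$, where $\int(z^2\wedge|z|)\,\nu(dz)<\infty$. Positive $z$ are losses and negative $z$ are gains. We use the augmented natural filtration of $X$.

A strategy consists of a predictable retention $a_t\in[0,1]$ and an adapted, nondecreasing, right-continuous dividend process $L$ with $L_{0-}=0$. The reserve is
$$R_t=x+\int_0^ta_s\,dX_s-L_t,$$
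and we require $\Delta L_t\le(R_{t-}+a_t\Delta X_t)^+$. With $\tau=\inf\{t\ge0:R_t\le0\}$, the optimal return function is
$$V_X(x)=\sup_{a,L}\mathbf E\int_{[0,\tau]}e^{-ct}\,dL_t,\qquad x>0,$$
and $V_X=0$ on $(-\infty,0]$. This is the model of [13], with the adjusted risk rate absorbed into $\nu$ and the constant transaction cost factor omitted. **All statements and proofs below also hold if only $a\equiv1$ is allowed**, which is de Finetti's problem.

Since capital can be paid out at once, $V_X(x)-x^+$ is nondecreasing. We define the optimal dividend level by
$$x^*(X)=\inf\{b>0:\ V_X(x)-x\text{ is constant on }[b,\infty)\}.$$
Nothing is gained by retaining capital above this level. The definition does not presuppose a barrier strategy.

For $y>0$ put $\Pi(y)=\nu([y,\infty))$ and $I(y)=\int(z-y)^+\nu(dz)$. Let $y_\nu\ge\mu/c$ be the unique root of
$$cy_\nu=\mu+I(y_\nu). \tag{2.1}$$

For $1<p\le2$ and $v>0$, let $\mathcal C_p(v)$ be the class of these processes with
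$$\sigma^2+\int|z|^p\,\nu(dz)\le v,\qquad\text{where }\sigma=0\text{ if }p<2 .$$
Thus $\mathcal C_2(v)$ consists of all Lévy processes with mean $\mu$ and variance at most $v$.

For $0<\Lambda<\mu/c$ put $K=\mu/c-\Lambda$ and $\theta=\Lambda/K$. Let $X^\Lambda$ be the process with $\sigma=0$ and
$$\nu(dz)=\frac cK\,e^{(\Lambda-z)/K}\,\mathbf 1_{(0,\Lambda)}(z)\,dz .$$
It is a compound Poisson risk process with premium rate $cKe^\theta$ and claim rate $c(e^\theta-1)$. The $p$-th moment of its Lévy measure increases continuously from $0$ to $\infty$ with $\Lambda$. Given $p$ and $v$, we choose $\Lambda$ so that this moment equals $v$:
$$v=pc\int_0^\Lambda y^{p-1}\big(e^{(\Lambda-y)/K}-1\big)\,dy. \tag{2.2}$$
For $p=2$ this is (1.1). Let $\theta_0=1.8414\ldots$ be the positive root of $\theta+e^{-\theta}=2$. Our main assumption is
$$p=2\ \text{ and }\ \theta\le\theta_0,\qquad\text{or}\qquad 1<p<2\ \text{ and }\ \theta\le1. \tag{H}$$
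The aim is to find the extreme values of $V_X(x)$ and the supremum of $x^*(X)$ over $\mathcal C_p(v)$.

## 3. Solutions and supersolutions of the HJB equation

For $f$ vanishing on $(-\infty,0]$, the HJB equation on $(0,\infty)$ is $\max\{1-f',\sup_a\mathcal A_af\}=0$, where
$$\mathcal A_af(y)=a\mu f'(y)+\tfrac12a^2\sigma^2f''(y)-cf(y)+\int\big[f(y-az)-f(y)+azf'(y)\big]\nu(dz). \tag{3.1}$$
For $f(y)=(y+\ell)\mathbf 1_{\{y>0\}}$ with $\ell\ge0$, and for $y>0$, this gives
$$\mathcal A_1f(y)=\mu-cy+I(y)-\ell\,(c+\Pi(y)), \tag{3.2}$$
$$\mathcal A_af(y)=a\mu-c(y+\ell)+\int_{az\ge y}(az-y-\ell)\,\nu(dz)\le\mu-c(y+\ell)+I(y+\ell). \tag{3.3}$$

We first show that $X^\Lambda$ has an affine solution. We construct its perturbations at the same time, because they will show that our results are sharp. Put
$$\xi=\theta-1+e^{-\theta}\in(0,\theta),\qquad \gamma(s)=e^s(s-\xi).$$

**Theorem 3.1.** *Let $0<\Lambda<\mu/c$. Let $\eta\in C^\infty(\mathbb R)$, with $\eta'\ge0$ compactly supported in $(0,\Lambda)$, and put*
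$$f_\varepsilon(y)=(y+K+\varepsilon\eta(y))\mathbf 1_{\{y>0\}}.$$
*For all small $\varepsilon\ge0$ there is a compound Poisson risk process $X^{\Lambda,\varepsilon}$, with mean $\mu$ and claims in $(0,\Lambda_\varepsilon)$, that has the following properties.*

*(a) $X^{\Lambda,0}=X^\Lambda$. As $\varepsilon\to0$, $\Lambda_\varepsilon\to\Lambda$ and the tails $\Pi_\varepsilon$ converge uniformly to $\Pi_0$.*

*(b) $\mathcal A_af_\varepsilon\le0$ on $(0,\infty)$ for all $a\in[0,1]$. Moreover, $\mathcal A_1f_\varepsilon=0$ on $(0,\Lambda_\varepsilon]$ and $f_\varepsilon'=1$ on $[\Lambda_\varepsilon,\infty)$.*

*(c) The variance $v_\varepsilon$ of $X^{\Lambda,\varepsilon}_1$ satisfies*
$$\frac{dv_\varepsilon}{d\varepsilon}\Big|_{\varepsilon=0}=2cKe^\theta\Big[\eta(0)\gamma(0)+\int\gamma(u/K)\,\eta'(u)\,du\Big]. \tag{3.4}$$

*Proof.* Rescale time and money so that $c=K=1$. Then $\Lambda=\theta$ and $\mu=1+\theta$. Write $f=f_\varepsilon$, and let the measure $df$ include the atom $f(0+)$ at $0$. For a compound Poisson risk process with premium rate $P$ and tail $\Pi$,
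$$\mathcal A_af(y)=aPf'(y)-\int_{[0,y)}\Big(1+\Pi\Big(\frac{y-u}{a}\Big)\Big)df(u),\qquad 0<a\le1. \tag{3.5}$$

Put $Y=e^\theta+1$. On $[0,Y]$, let $q_\varepsilon$ solve the Volterra equation
$$f(0+)\,q_\varepsilon(y)+\int_0^yq_\varepsilon(y-u)f'(u)\,du=f'(y). \tag{3.6}$$
The solution is smooth in $(\varepsilon,y)$, and $q_0(y)=e^{-y}$. Hence $q_\varepsilon'<0$ for small $\varepsilon$.

The function $P-\int_0^Y(Pq_\varepsilon-1)^+dy$ is $C^1$ near $(P,\varepsilon)=(e^\theta,0)$. At that point it equals $\mu$, and its derivative in $P$ is $e^{-\theta}$. The implicit function theorem gives $P_\varepsilon$, differentiable in $\varepsilon$, for which it equals $\mu$. Define $X^{\Lambda,\varepsilon}$ by the premium rate $P_\varepsilon$ and the tail
$$\Pi_\varepsilon=(P_\varepsilon q_\varepsilon-1)^+\mathbf 1_{[0,Y]},$$
and let $\Lambda_\varepsilon$ be the zero of $P_\varepsilon q_\varepsilon-1$. This proves (a).

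By (3.5) and (3.6), $\mathcal A_1f=0$ on $(0,\Lambda_\varepsilon]$ and $\mathcal A_1f\le0$ on $(0,Y]$. For $y>Y$ we have $\mathcal A_1f(y)\le P_\varepsilon-f(y)\le0$. For $0<a<1$ put $d_a(s)=a(\eta'(as)-\eta'(s))$. A change of variable in (3.5) gives
$$\begin{aligned}\mathcal A_af(ay)-a\mathcal A_1f(y)={}&-(1-a)f(0+)(1+\Pi_\varepsilon(y))\\&+\varepsilon\Big[P_\varepsilon d_a(y)-\int_0^y(1+\Pi_\varepsilon(y-s))\,d_a(s)\,ds\Big].\end{aligned}$$
We have $\|d_a\|_\infty+\|d_a\|_1\le C(1-a)$ with $C$ independent of $a$. So the right side is negative for small $\varepsilon$, for all $a$ and $y$. Also $\mathcal A_0f=-f\le0$, and the support of $\eta'$ lies below $\Lambda_\varepsilon$. This proves (b).

For (c), let $\dot P$ and $\dot\Pi$ be the derivatives of $P_\varepsilon$ and $P_\varepsilon q_\varepsilon$ at $\varepsilon=0$. The tail vanishes at its moving endpoint. Hence the mean constraint gives $\dot P=\int_0^\theta\dot\Pi$, and the derivative of the variance is $2\int_0^\theta y\dot\Pi(y)\,dy$. Differentiating $\mathcal A_1f_\varepsilon(y)=0$ for $0<y<\theta$ gives
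$$\dot\Pi(y)-\int_y^\theta\dot\Pi=e^\theta\Big[\eta'(y)-\eta(0)e^{-y}-\int_0^ye^{u-y}\eta'(u)\,du\Big].$$
Multiply by $e^y-1$ and integrate over $(0,\theta)$. The left side becomes $\int_0^\theta y\dot\Pi(y)\,dy$. On the right, use
$$e^u-1-e^u\int_u^\theta(1-e^{-y})\,dy=\gamma(u).$$
Restoring the units gives (3.4). $\square$

We now turn to an arbitrary process $X$. Let $\varphi_\delta$ be a smooth probability density compactly supported in $(0,\delta)$, and write $f^\delta(y)=\int f(y+s)\varphi_\delta(s)\,ds$. We call $f$ a *supersolution* if:

- $f$ vanishes on $(-\infty,0]$;
- $f(y)-y^+$ is bounded and nondecreasing;
- $\mathcal A_1f^\delta\le0$ on $(0,\infty)$ for every $\delta>0$.

The next theorem is the core of the paper.

**Theorem 3.2.** *Assume (H). Let $X\in\mathcal C_p(v)$ and let $f$ be a supersolution. Then*
$$f(x)\ge x+y_\nu-\Lambda\ge x+K\qquad\text{for }x>\Lambda.$$
*If $p=2$ and $\theta\le1$, this holds for all $x>\theta\Lambda$. If $f(x)=x+K$ for all $x>\Lambda$, then $X$ has the law of $X^\Lambda$.*

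*Proof.* Put $\kappa=y_\nu-\Lambda$. By (2.1),
$$\kappa-K=I(y_\nu)/c\ge0. \tag{3.7}$$
Let $\rho$ be the Stieltjes measure of $f(y)-y^+$. It is a finite measure on $[0,\infty)$, and $f(x)\ge x+\rho([0,b])$ for $x>b$. We will show that $\rho([0,\Lambda])\ge\kappa$.

**Step 1: integration against a weight.** Let $m$ vanish outside $[0,\Lambda]$. On $[0,\Lambda]$, let it be absolutely continuous and strictly increasing, with $m(0)=0$. For real $u$ and $z$ put
$$M(u)=\int_0^um,\qquad Q(u)=\int_0^uM,\qquad B(u,z)=M(u+z)-M(u)-zm(u).$$
The weights chosen below satisfy $\int M\,d\nu<\infty$. Given a number $n_0\ge0$, define
$$A=\int_0^\Lambda m(y)\big(\mu-cy+I(y)\big)dy,\qquad D=cM(\Lambda)+\int M\,d\nu+n_0,$$
$$G(u)=\mu m(u)-\tfrac12\sigma^2m'(u)-c\big(M(\Lambda)-M(u)\big)-\int B(u,z)\,\nu(dz).$$
Here $m'$ is the almost everywhere derivative. For $u>\Lambda$ we have $B\le0$, so $G(u)\ge0$. For $u<0$ we have $B(u,z)\le M(z)$, so $G(u)\ge-D$.

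Write $f^\delta(y)=\int(y+s)^+\varphi_\delta(s)\,ds+H(y)$, where
$$H(y)=\int_{-\infty}^yh,\qquad h(u)=\int\varphi_\delta(y-u)\,\rho(dy)\ge0 .$$
We have
$$\int m(y)H(y-z)\,dy=\int h(u)\big(M(\Lambda)-M(u+z)\big)du,\qquad \int mh'=m(\Lambda)h(\Lambda)-\int m'h .$$
Therefore $\int m\,\mathcal A_1H\ge\int hG$. Fubini's theorem applies because $h$ is bounded and integrable, $|B|\le|z|m(\Lambda)$ and $\int|B(u,z)|\,du\le z^2m(\Lambda)$.

By (3.2) with $\ell=0$ and dominated convergence, the first part of $f^\delta$ contributes $A+o(1)$ to $\int m\,\mathcal A_1f^\delta$ as $\delta\to0$. Since $f$ is a supersolution, $A+\int hG\le o(1)$.

Suppose that, for some $b\in(0,\Lambda]$,
$$G\ge cM-D\ \text{ on }(0,b),\qquad G\ge0\ \text{ on }(b,\Lambda). \tag{3.8}$$
Then $\int hG\ge\int_{-\infty}^bh\,(cM-D)$. Letting $\delta\to0$, we obtain
$$D\,\rho([0,b])\ge A+c\int_{[0,b]}M\,d\rho. \tag{3.9}$$

**Step 2: comparison of $A$ with $\kappa D$.** By Fubini's theorem,
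$$A=(\mu-c\Lambda)M(\Lambda)+cQ(\Lambda)+\int Q\,d\nu .$$
Together with (2.1), this gives
$$A-\kappa D=cQ(\Lambda)-\kappa n_0-\int\big[\kappa M(z)-Q(z)+M(\Lambda)(z-y_\nu)^+\big]\nu(dz).$$
For $z\ge\Lambda$ the bracket equals $M(\Lambda)(y_\nu-z)^+-Q(\Lambda)$. This is nonincreasing in $z$ and negative for $z>y_\nu$. Hence
$$A-\kappa D\ge cQ(\Lambda)-\kappa n_0-\int_{(0,y_\nu]}(\kappa M-Q)(z\wedge\Lambda)\,\nu(dz). \tag{3.10}$$
Put
$$w_1=\int_{(\Lambda,y_\nu]}(z^p-\Lambda^p)\,\nu(dz),\qquad w_2=\int_{(y_\nu,\infty)}z^p\,\nu(dz).$$
In the next two steps we choose $m$ and $n_0$ so that (3.8) holds with $b=\Lambda$ and
$$A-\kappa D\ge\tfrac12\kappa w_1. \tag{3.11}$$
By (3.9), this gives $\rho([0,\Lambda])\ge\kappa$.

**Step 3: the case $p=2$.** For a parameter $r\ge\kappa$, take
$$m(u)=r(e^{u/r}-1)\ \text{ on }[0,\Lambda],\qquad n_0=\tfrac12\sigma^2+\tfrac12\int_{z<0}z^2\,\nu(dz).$$
On $[0,\Lambda]$ we then have
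$$m'=1+m/r,\qquad M(z)=r^2(e^{z/r}-1-z/r),\qquad rM(z)-Q(z)=\tfrac12rz^2 .$$
Put $S=n_0+\int_{(0,\Lambda]}M\,d\nu$. It is continuous and nonincreasing in $r$. Choose the smallest $r\ge\kappa$ for which $S\le\mu r$. Then either $r=\kappa$ or $S=\mu r$, and so
$$(r-\kappa)S=(r-\kappa)\mu r. \tag{3.12}$$

Let $0<u<\Lambda$. We bound $B(u,z)$ in three ranges.

- For $0<z\le\Lambda$, bounding $M(u+z)$ by the exponential formula above gives $B\le m'(u)M(z)$.
- For $z>\Lambda$, we have $B\le M(\Lambda)=M(z)$.
- For $z<0$, convexity of $m$ on $(-\infty,\Lambda]$ gives $B\le\frac12z^2m'(u)$.

It follows that
$$G(u)\ge(\mu-S/r)\,m(u)+cM(u)-D. \tag{3.13}$$
Since $S\le\mu r$, (3.8) holds with $b=\Lambda$.

Next, $Q(\Lambda)=rF(r)$, where $F(r)=\sum_{n\ge3}\Lambda^nr^{2-n}/n!$ is convex. By (2.2), $cF(K)=v/2$. A direct computation gives
$$cF'(K)+\mu=cK\big((2-\theta)e^\theta-1\big),$$
which is nonnegative exactly when $\theta\le\theta_0$. Since $r\ge K$, we get
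$$cF(r)\ge v/2-\mu(r-K).$$
The variance bound gives $2n_0+\int_{(0,y_\nu]}(z\wedge\Lambda)^2\nu(dz)\le v-w_1-w_2$. Hence, by (3.10) and (3.12),
$$\frac{A-\kappa D}{r}\ge cF(r)+\mu(r-\kappa)-\frac{v-w_1-w_2}{2}\ge\frac{w_1+w_2}{2}-\mu(\kappa-K).$$
By (3.7) and the inequality $y(z-y)\le z^2/4$,
$$\mu(\kappa-K)\le y_\nu I(y_\nu)\le w_2/4 .$$
This proves (3.11).

Suppose in addition that $\theta\le1$. Then $M(z)\le0.72z^2$ for all $z$, and $v\le0.44\,c\Lambda^2\theta$. Consequently
$$D\le c\Lambda^2(0.72+0.32\,\theta),\qquad \mu-S/r\ge cK(1+\theta-0.32\,\theta^3).$$
Since $m(u)\ge u$, (3.13) gives $G\ge0$ on $(\theta\Lambda,\Lambda)$. Thus (3.8) also holds with $b=\theta\Lambda$, and $\rho([0,\theta\Lambda])\ge\kappa$.

**Step 4: the case $p<2$.** Here $\sigma=0$ and $\Lambda\le K\le\kappa$. Let $\widetilde M$ solve
$$\widetilde M'(u)=pu^{p-1}+\widetilde M(u)/\kappa\quad(u\ge0),\qquad \widetilde M(0)=0 .$$
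Take $m=\widetilde M'$ on $[0,\Lambda]$ and $n_0=\int_{z<0}|z|^p\nu(dz)$. Then $M\le\widetilde M$ on $[0,\infty)$, and $\kappa M(z)-Q(z)=\kappa z^p$ on $[0,\Lambda]$.

Let $0<u<\Lambda$. For $0\le z\le\Lambda$ put
$$\beta(z)=\widetilde M(u+z)-M(u)-M(z)-zm(u).$$
Subadditivity of $s^{p-1}$ gives $\beta'(z)\le(\beta(z)+zm(u))/\kappa$. Since $\beta(0)=0$, Gronwall's inequality yields
$$B(u,z)-M(z)\le\beta(z)\le m(u)\,\kappa\,(e^{z/\kappa}-1-z/\kappa)\le m(u)\Lambda^{2-p}z^p/\kappa .$$
For $z>\Lambda$ we again have $B\le M(z)$. For $z<0$ we use
$$m(u)-m(u-s)\le ps^{p-1}+m(u)(s\wedge\Lambda)/\kappa,\qquad s>0 .$$
Integrating over $0<s<|z|$ gives $B\le|z|^p+m(u)\Lambda^{2-p}|z|^p/\kappa$. Altogether,
$$G(u)\ge(\mu-\Lambda^{2-p}v/\kappa)\,m(u)+cM(u)-D .$$
By (2.2), $v\le c\Lambda^p(e^\theta-1)\le2c\Lambda^p$. Hence $\Lambda^{2-p}v/\kappa\le2c\Lambda\le\mu$, and (3.8) holds with $b=\Lambda$.

In this case $Q(\Lambda)=\kappa F(\kappa)$, where
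$$F(r)=p\int_0^\Lambda y^{p-1}\big(e^{(\Lambda-y)/r}-1\big)dy,\qquad cF(K)=v .$$
For $r\ge\Lambda$ we have $-F'(r)\le p\Lambda^{p-1}\int_0^1se^s\,ds=p\Lambda^{p-1}$. By (3.7) and convexity of $z^p$,
$$cF(\kappa)\ge v-p\Lambda^{p-1}I(y_\nu)\ge v-w_2 .$$
Now (3.10) gives
$$A-\kappa D\ge\kappa\big[cF(\kappa)-(v-w_1-w_2)\big]\ge\kappa w_1,$$
which implies (3.11).

**Step 5: equality.** Suppose $f(x)=x+K$ for $x>\Lambda$. Then $\rho([0,\Lambda])=K$. Inequalities (3.9) and (3.11) force
$$\kappa=K,\qquad A=KD,\qquad w_1=0,\qquad \rho((0,\Lambda])=0 .$$
By (3.7) and $w_1=0$, the measure $\nu$ has no mass above $\Lambda$. Also $f(y)=(y+K)\mathbf 1_{\{y>0\}}$ for all $y$.

Letting $\delta\to0$ in $\mathcal A_1f^\delta\le0$ shows that the expression (3.2), with $\ell=K$, is nonpositive almost everywhere. Its integral against $m$ is $A-K(D-n_0)=Kn_0$. Hence $n_0=0$, so there is no Brownian part and there are no gains. Moreover, (3.2) vanishes almost everywhere on $(0,\Lambda)$.

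Since $\Pi=-I'$ almost everywhere, this is a linear differential equation for $I$ with terminal condition $I(\Lambda)=0$. It has one solution. By Theorem 3.1, that solution belongs to $X^\Lambda$. $\square$

## 4. The solution of the extremal problem

We begin with a verification theorem, which connects Section 3 with the control problem.

**Theorem 4.1.** *(a) Let $f$ vanish on $(-\infty,0]$. On $(0,\infty)$, let it be $C^2$ with bounded first and second derivatives, with $f(0+)\ge0$ and $f'\ge1$. Suppose that, for some $b\ge0$, $V_X\le f$ on $(0,b]$ and $\mathcal A_af\le0$ on $(b,\infty)$ for all $a\in[0,1]$. Then $V_X\le f$.*

*(b) $V_X(x)\le x+y_\nu$ for $x>0$, and $V_X$ is a supersolution.*

*(c) The process $X^{\Lambda,\varepsilon}$ of Theorem 3.1 has optimal return function $f_\varepsilon$.*

*Proof.* (a) Fix a strategy. Put $b'=b$ if $b>0$, and take any $b'>0$ if $b=0$. Let $x>b'$ and $T=\inf\{t:R_t\le b'\}$. For $y\ge b'$, the integrand in (3.1) is bounded by a constant times $z^2\wedge|z|$. A dividend lowers $f(R)$ by at least its own amount. Itô's formula up to $T\wedge n$, with the jump at $T$ evaluated through $f$, and Fatou's lemma give
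$$\mathbf E\Big[\int_{[0,T]}e^{-ct}dL_t+e^{-cT}f(R_T)\mathbf 1_{\{T<\infty\}}\Big]\le f(x).$$

Suppose $b>0$. Given the past at time $T$, the rest of the strategy is a strategy for the shifted Lévy process. It therefore earns at most $V_X(R_T)\le f(R_T)$, and the claim follows.

Suppose $b=0$, and let $b'\downarrow0$. If the times $T$ increase strictly to a finite limit, then $R$ has left limit $0$ there. By quasi-left-continuity, $X$ does not jump at that time, so ruin occurs with no further dividend. Otherwise $T$ eventually equals $\tau$ or tends to infinity. In every case monotone convergence gives the claim.

(b) The bound follows from (a) with $b=0$, using (3.3) with $\ell=y_\nu$. Thus $V_X(y)-y^+$ is bounded and nondecreasing.

Fix $y>0$ and $0<\epsilon<y$. Let $T$ be the minimum of $1$ and the exit time of $X$ from $(-\epsilon,\epsilon)$. Starting from $y+s$ with $s>0$, use full retention and pay nothing before $T$. At $T$, pay the reserve down to the grid $\{0,h,2h,\ldots\}$, and continue with a nearly optimal strategy for that grid point. This gives
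$$V_X(y+s)\ge\mathbf E\big[e^{-cT}V_X(y+s+X_T-h)\big].$$
Integrate against $\varphi_\delta(s)$ and let $h\to0$. The function $V_X^\delta$ is smooth with bounded first and second derivatives, so Dynkin's formula gives
$$\mathbf E\int_0^Te^{-ct}\mathcal A_1V_X^\delta(y+X_t)\,dt\le0 .$$
Since $\mathcal A_1V_X^\delta$ is continuous and $\epsilon$ is arbitrarily small, $\mathcal A_1V_X^\delta(y)\le0$.

(c) Part (a) and Theorem 3.1(b) give $V\le f_\varepsilon$. Now use full retention and pay out everything above $\Lambda_\varepsilon$. The reserve is bounded, and ruin occurs only at a claim. By Theorem 3.1(b), Itô's formula holds with equality, so this strategy earns $f_\varepsilon$. $\square$

Let $\overline K$ be the positive root of
$$cy=\mu+(p-1)^{p-1}p^{-p}\,v\,y^{1-p}.$$
For $p=2$, $\overline K=(\mu+\sqrt{\mu^2+cv})/(2c)$. The following is our main result.

**Theorem 4.2.** *Assume (H).*

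*(i) For every $X\in\mathcal C_p(v)$ and $x>\Lambda$,*
$$x+K\le x+y_\nu-\Lambda\le V_X(x)\le x+y_\nu\le x+\overline K .$$
*If $p=2$ and $\theta\le1$, these inequalities hold for all $x>\theta\Lambda$.*

*(ii) $\sup\{x^*(X):X\in\mathcal C_p(v)\}=\Lambda$.*

*(iii) For each $x>\Lambda$,*
$$\{V_X(x):X\in\mathcal C_p(v)\}=[x+K,\ x+\overline K],$$
*and $X^\Lambda$ is the only minimizer, up to equality in law.*

*Proof.* (i) The lower bounds follow from Theorems 3.2 and 4.1(b). For the upper bounds, use Theorem 4.1(b) and the inequality
$$(z-y)^+\le(p-1)^{p-1}p^{-p}\,y^{1-p}|z|^p, \tag{4.1}$$
which gives $y_\nu\le\overline K$.

(ii) Let $b>\Lambda$, $\ell=V_X(b)-b$ and $f(y)=(y+\ell)\mathbf 1_{\{y>0\}}$. By (i), $b+\ell\ge y_\nu$. Hence (3.3) gives $\mathcal A_af\le0$ on $(b,\infty)$. Since $V_X(y)-y$ is nondecreasing on $(0,\infty)$, we have $V_X\le f$ on $(0,b]$ and $V_X\ge f$ on $[b,\infty)$. Theorem 4.1(a) now gives $V_X=f$ on $[b,\infty)$. Thus $x^*(X)\le\Lambda$.

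Conversely, let $0<b<\Lambda'<\Lambda$. Apply Theorem 3.1 to $\Lambda'$, with $\eta'\not\equiv0$ supported in $(b,\Lambda')$. The $p$-th moment for $X^{\Lambda'}$ is strictly less than $v$, so $X^{\Lambda',\varepsilon}\in\mathcal C_p(v)$ for small $\varepsilon>0$. By Theorem 4.1(c), its optimal dividend level exceeds $b$.

(iii) By Theorem 4.1(c) with $\varepsilon=0$, the process $X^\Lambda$ attains $x+K$. If $V_X(x)=x+K$ for one $x>\Lambda$, then by (ii) this holds for all $x>\Lambda$. Theorem 3.2 then identifies $X$.

For the other endpoint, take $\sigma=0$ and claims of the single size $z_0=p\overline K/(p-1)$, arriving at rate $\lambda=v/z_0^p$. Equality holds in (4.1) at $(y,z)=(\overline K,z_0)$, so
$$\overline K=\frac{\mu+\lambda z_0}{c+\lambda}.$$
Pay out almost all the capital, and then pay out all premiums until the first claim. The return is arbitrarily close to $x+\overline K$.

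Finally, replace $v$ by $v'\in[0,v]$ in these two constructions. The returns vary continuously with $v'$, and both equal $x+\mu/c$ at $v'=0$. So they fill the interval. $\square$

For $p=2$, the restriction on $\theta$ is exact, and some restriction on the capital is needed.

**Theorem 4.3.** *Let $p=2$ and $x>0$. If $\theta>\theta_0$, or if $x<K\xi$, then some $X\in\mathcal C_2(v)$ has $V_X(x)<x+K$. In particular, for $x>\Lambda$, the process $X^\Lambda$ minimizes $V_X(x)$ over $\mathcal C_2(v)$ if and only if $\theta\le\theta_0$.*

*Proof.* Suppose $\theta>\theta_0$. Then $\xi>1$, and $\gamma$ is strictly decreasing on $[0,\xi-1]$. Let $\eta'$ be a smooth probability density compactly supported in $(0,K(\xi-1))$, and let $\eta(0)=-1-\delta$.

Suppose instead that $x<K\xi$. Let $\eta'$ be a smooth probability density compactly supported in $(x,K\xi)$, where $\gamma(u/K)<0$, and let $\eta(0)=-\delta$.

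In either case (3.4) is negative for small $\delta>0$, and $\eta(x)\le-\delta$. For small $\varepsilon>0$, the process $X^{\Lambda,\varepsilon}$ therefore has variance less than $v$. By Theorem 4.1(c), its optimal return at $x$ is at most $x+K-\varepsilon\delta$. The last assertion follows from this and Theorem 4.2. $\square$

For $\theta\le1$ we have $K\xi\ge\theta\Lambda/3$. The capital threshold $\theta\Lambda$ in Theorem 4.2(i) is therefore correct up to a factor of $3$.

## 5. Numerical examples

**Example 5.1.** The examples of [13] use $\mu=2$, $c=0.05$, Brownian variance $5$ and jump variance $0.5$. Thus $v=5.5$, and (1.1) gives
$$\theta\approx0.819,\qquad K\approx22.0,\qquad\Lambda\approx18.0,\qquad\overline K\approx40.7 .$$
For $x>\Lambda$, the optimal return takes every value between about $x+22.0$ and $x+40.7$ as the process ranges over $\mathcal C_2(5.5)$. For comparison, the Brownian model of [10] with variance $5.5$ gives about $x+33.2$, with dividend level $6.8$.

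The worst model has about one catastrophe every $16$ time units, of size at most $18.0$. So the stability observed in [13] along one family of Lévy measures does not extend to all processes with that mean and variance bound.

**Example 5.2.** The table gives the sharp bounds for $p=2$, as fractions of the riskless value $\mu/c$.

| $cv/\mu^2$ | $\theta$ | least $V_X(x)-x$ | greatest $V_X(x)-x$ | supremum of $x^*$ |
|---|---|---|---|---|
| 0.0036 | 0.25 | 0.800 | 1.001 | 0.200 |
| 0.0211 | 0.5 | 0.667 | 1.005 | 0.333 |
| 0.1091 | 1 | 0.500 | 1.027 | 0.500 |
| 0.4381 | 1.8414 | 0.352 | 1.100 | 0.648 |

Catastrophe risk can raise the return, because shareholders do not pay the deficit at ruin. In this range, the possible gain is much smaller than the possible loss. For $c=0.05$, condition (H) holds whenever $\mu/\sqrt v\ge0.34$.

**Example 5.3.** Since $s\le e^s-1\le se^\theta$ on $[0,\theta]$, equation (2.2) gives
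$$\frac{c\Lambda^{p+1}}{(p+1)K}\le v\le e^\theta\,\frac{c\Lambda^{p+1}}{(p+1)K}.$$
Fix $\mu$ and $v$, and let $c\to0$. The first inequality shows that $\theta\to0$, so (H) eventually holds, and
$$\Lambda\sim\Big(\frac{(p+1)\mu v}{c^2}\Big)^{1/(p+1)}.$$
For $p=2$, the supremum of the optimal dividend levels and the greatest loss of value are both asymptotic to $(3\mu v/c^2)^{1/3}$. In the Brownian model of [10], the dividend level and the loss of value grow only like $\log(1/c)$.

## 6. Conclusion

Under (H), we have found the supremum of the optimal dividend level over all Lévy cash flows with a given mean and moment bound. For capital above that level, we have also found the exact range of the optimal return. The worst law is truncated exponential. Under it, the company gains nothing from retaining capital or from proportional reinsurance, and the bounds are the same with and without reinsurance.

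Some cases remain open. We have not identified the worst law when (H) fails or when the initial capital is small. We do not claim that the condition $\theta\le1$ is optimal for $p<2$. If a positive Brownian variance is prescribed, the bounds for $p=2$ remain valid, but we do not claim that they are sharp in that smaller class.
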